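\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\Gin}{\mathcal{G}}
\newcommand{\step}[2]{\par\medskip\noindent\textit{Step #1: #2.}}

\title{Sharp Eigenvalue Displacement under a Subcritical Spike\\
of the Complex Ginibre Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_N$ be a complex Ginibre matrix with entry variance $1/N$, and let $u$ be a deterministic unit vector. We determine how far the spectrum moves when $\sigma uu^*$, with $\sigma\in(0,1)$ fixed, is added to the same realization of $X_N$.
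\textbf{(a)} The largest real part moves by $\frac{\sigma}{1-\sigma}(8N^3\ln N)^{-1/4}$ times an asymptotically standard Laplace variable. Hence the displacement $O(N^{-1})$ asserted in the decoupling argument of \citet{wu} is unattainable, although the Gumbel limit derived from it is correct.
\textbf{(b)} For fixed $c>0$, all eigenvalues of modulus at least $1-N^{-c}$ move by $o(N^{-1/2})$, with probability tending to one.
\textbf{(c)} The Hausdorff distance between the two spectra is $(\sqrt2+o_P(1))(\ln N)^{1/4}N^{-1/2}$, whatever the value of $\sigma$. The optimal matching distance has the same order.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_N$ be $N\times N$ with independent $\mathcal{CN}(0,1/N)$ entries, and let $u\in\C^N$ be a deterministic unit vector. Label the eigenvalues $\lambda_j(\sigma)$ of
\[
A_N(\sigma)=X_N+\sigma uu^*
\]
continuously in $\sigma$, and put $M_N(\sigma)=\max_j\Real\lambda_j(\sigma)$ and
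\[
S_N(\sigma)=4t_N\bigl(\sqrt N(M_N(\sigma)-1)-t_N\bigr),\qquad
t_N=\sqrt{\tfrac18\bigl(\ln N-5\ln\ln N-\ln(2\pi^4)\bigr)}.
\]
The variable $S_N(0)$ has a standard Gumbel limit \citep{bender,cesx}. A fixed spike $\sigma<1$ creates no outlier \citep{tao} and does not change the limiting edge correlation functions \citep{lz}.

\citet{wu} states that it does not change the Gumbel limit either. The proof of Lemma~4.2 of that paper rests on a stronger assertion: the rightmost eigenvalues of $X_N$ and of $A_N(\sigma)$ can be paired at distance $O(N^{-1})$. For Wigner matrices such \emph{eigenvalue sticking} holds with error $N^{-1+\varepsilon}$ \citep{bggm,ky}. We find the best possible sticking estimates for the Ginibre ensemble, both for the rightmost eigenvalue and for the spectrum as a whole.

\subsection{Main Results}

We write w.h.p.\ for ``with probability tending to one''.

\begin{theorem}[Displacement of the rightmost eigenvalue]\label{thm:right}
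For $0<\sigma<1$ set
\[
\Lambda_N(\sigma)=\frac{1-\sigma}{\sigma}\,(8N^3\ln N)^{1/4}\bigl(M_N(\sigma)-M_N(0)\bigr),
\qquad \Lambda_N=\lim_{\sigma\downarrow0}\Lambda_N(\sigma).
\]
\begin{enumerate}[label=(\alph*)]
\item The pair $(S_N(0),\Lambda_N)$ converges in law to $(G,\Lambda)$, where $G$ is standard Gumbel and $\Lambda$ is independent of $G$ with density $\frac12e^{-|x|}$.
\item For each fixed $\varepsilon\in(0,1/6)$,
\[
\sup_{0<\sigma\le1-N^{-1/4+\varepsilon}}|\Lambda_N(\sigma)-\Lambda_N|\to0
\quad\text{in probability}.
\]
\item The exponent $1/4$ in this range is optimal: if $0<1-\sigma_N\le N^{-1/4}(\ln N)^{-2}$, then $\Lambda_N(\sigma_N)$ does not converge in law to $\Lambda$.
\end{enumerate}
\end{theorem}

In particular, with probability tending to $1/2$, the positive spike moves the rightmost eigenvalue to the \emph{left}, for all $\sigma$ in the range of (b) at once.

\begin{theorem}[Sticking in a boundary layer]\label{thm:layer}
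Fix $\varepsilon\in(0,1/6)$, let $N^{-1/2}\le d=d_N\le N^{-3\varepsilon}$, and put $\sigma_*=1-N^{\varepsilon}\sqrt d$. W.h.p., every path $\lambda_j([0,\sigma_*])$ that meets $\{|z|\ge1-d\}$ has diameter at most $1/(\sqrt N\ln N)$.
\end{theorem}

Sticking does not extend to the whole spectrum. Let $d_H(\sigma)$ be the Hausdorff distance between the spectra of $X_N$ and $A_N(\sigma)$. Let
\[
d_\infty(\sigma)=\min_{\tau}\max_j|\lambda_{\tau(j)}(\sigma)-\lambda_j(0)|\ \ge d_H(\sigma)
\]
be their optimal matching distance, where $\tau$ runs over all permutations.

\begin{theorem}[Displacement of the whole spectrum]\label{thm:whole}
There is an absolute constant $C$ such that, for every fixed $\sigma\in(0,1)$:
\begin{enumerate}[label=(\alph*)]
\item $\sqrt N(\ln N)^{-1/4}\,d_H(\sigma)\to\sqrt2$ in probability;
\item $\sqrt N(\ln N)^{-1/4}\,d_\infty(\sigma)\le C$ w.h.p.
\end{enumerate}
\end{theorem}

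To leading order, the distance in (a) is the radius of the largest eigenvalue-free disk in the bulk. So a fixed spike, however weak, separates the two spectra as far as their holes allow.

Both lower bounds come from isolated eigenvalues. The rightmost eigenvalue is isolated, and its motion is governed by a product of two independent Gaussians. The bulk contains many eigenvalues whose isolation is nearly maximal. For one of them both Gaussians are large, and the spike expels it from its hole.

\section{The Pure Ginibre Ensemble: Counting Estimates}

From now on
\[
L=\ln N,\qquad r=L^{1/4},\qquad \mu_j=\sqrt N\lambda_j(0),\qquad \nu_j=\sqrt N\lambda_j(\sigma).
\]
We write $D(z,s)$ for the open disk of center $z$ and radius $s$. Planar integrals are with respect to area, and $N$ is large.

\subsection{Standard Facts}

The first two facts can be found in \citet{hkpv}.

\begin{enumerate}[label=(F\arabic*)]
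\item The $\mu_j$ form a determinantal process. Its kernel $P_N$ is the projection of $L^2(\C)$ onto the span of $z^ke^{-|z|^2/2}$, $0\le k<N$. The infinite Ginibre process $\Gin$ has kernel $P=P_\infty$ and is translation invariant, with $|P(z,w)|^2=\pi^{-2}e^{-|z-w|^2}$. The intensity of the $\mu_j$ is $\rho_N(z)=\pi^{-1}\Prob(\mathrm{Poisson}(|z|^2)<N)$, so Chernoff's bound gives
\begin{equation}\label{eq:rho}
\bigl|\pi\rho_N(z)-\mathbf 1_{|z|\le\sqrt N}\bigr|\le e^{-(|z|-\sqrt N)^2}.
\end{equation}
\item The set $\{|\mu_j|^2\}$ has the law of $\{\gamma_1,\dots,\gamma_N\}$, where the $\gamma_k$ are independent $\mathrm{Gamma}(k)$ variables (Kostlan's theorem). The same holds for $\Gin$ with $N=\infty$. A disk of radius $s\to\infty$ misses $\Gin$ with probability $\exp(-(1+o(1))s^4/4)$.
\item If two locally trace class kernels satisfy $0\le K\le K'\le I$, their processes can be coupled so that the first is contained in the second \citep{goldman,lyons}. We therefore take $\{\mu_j\}\subset\Gin$. By \eqref{eq:rho}, the two agree w.h.p.\ on $D(0,\sqrt N-L)$. The reduced Palm process of $\{\mu_j\}$ at any point is determinantal, and its kernel is a projection of rank $N-1$ below $P_N$ \citep{st}. It can thus be obtained by deleting one of the $\mu_j$.
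\item Write $\mu_j=\sqrt N+t_N+x_j/(4t_N)+iN^{1/4}y_j/\sqrt{2t_N}$. On each half-plane $x\ge x_0$, the points $(x_j,y_j)$ converge in law to a Poisson process of intensity $\pi^{-1/2}e^{-x-y^2}$ \citep{bender,cesx}.
\end{enumerate}

\subsection{Smooth Linear Statistics}

Estimates of the next kind are known for Coulomb gases; see, for example, \citet{ls}. We prove the version we need, using the Berezin--Lieb argument.

\begin{lemma}[Concentration down to scale $r$]\label{lem:conc}
Let $s\ge r$ and $z\in\C$. Let $\varphi$ be real, smooth and compactly supported, with $|\nabla\varphi(w)|\le s/(s+|w-z|)^2$. For each $m$ there is $C_m$ such that
\[
\Prob\Bigl(\Bigl|\sum_{w\in\Gin}\varphi(w)-\frac1\pi\int\varphi\Bigr|>C_mr^2\Bigr)\le N^{-m}.
\]
\end{lemma}

\begin{proof}
Take $z=0$ and $f=\pm r^2\varphi$, and let $\mathcal T=Pe^fP$ act on the range of $P$. This operator is positive and invertible, and $\mathcal T-I$ is trace class. The unit vectors $k_w=\sqrt\pi P(\cdot,w)$ satisfy $\pi^{-1}\int k_wk_w^*=P$. With $Z\sim\mathcal{CN}(0,1)$, Jensen's inequality gives
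\[
\ln\E e^{\sum_\Gin f}=\tr\ln\mathcal T
\le\frac1\pi\int\ln\langle k_w,\mathcal Tk_w\rangle
=\frac1\pi\int\ln\E e^{f(w+Z)}.
\]
The Maurey--Pisier inequality \citep{pisier} bounds the last integrand by
\[
\E f(w+Z)+\ln\E e^{|\nabla f(w+Z)|^2}.
\]
The second term is at most $r^4/s^2\le s^2$ everywhere. For $|w|>3s$, splitting at $|Z|=|w|/2$ bounds it by $16r^4s^2|w|^{-4}+e^{-|w|^2/8}$. Its integral is therefore at most $Cr^4=CL$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Regular spectrum]\label{lem:reg}
W.h.p.\ the following hold, with absolute constants.
\begin{enumerate}[label=(R\arabic*)]
\item $\max_j|\mu_j|\le\sqrt N+L$, and every disk of radius $s\ge r$ contains at most $Cs^2$ of the $\mu_j$.
\item For $\sqrt N/2\le|z|\le6\sqrt N$ and $h=(\sqrt N-|z|)_++L$,
\[
\sum_j\frac{\overline{z-\mu_j}}{|z-\mu_j|^2+L}=\frac Nz+O(h),\qquad
\sum_j\frac1{|z-\mu_j|^2+L}\le\ln(\sqrt N\,h)+C.
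\]
\item For $|z|\le\sqrt N/2$, the last sum is at least $\ln(N/L)-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (R1) follows from \eqref{eq:rho}. For the second, apply Lemma~\ref{lem:conc} to bumps of width $r$ at the integer points of $D(0,2\sqrt N)$. Then cover larger disks by disks of radius $r$.

The inequality $\det(I+M)\le e^{\tr M}$ for Hermitian $M\ge-I$ gives
\[
\E\exp\Bigl(\sum_jf(\mu_j)-\int f\rho_N\Bigr)\le\exp\int f^2\rho_N
\qquad(-1\le f\le1).
\]
Apply this, with both signs, to $L/(|z-w|^2+L)$ and to the real and imaginary parts of $\overline{(z-w)}/(|z-w|^2+L)$. In each case $\int f^2\rho_N\le CL$. Take a union bound over a net of mesh $N^{-2}$. It follows that w.h.p., for all $|z|\le6\sqrt N$, the two sums in (R2) are within $CL$ and $C$ of their respective means.

By Newton's theorem, the first mean is $z^{-1}\int_{|w|\le|z|}\rho_N+O(\sqrt L)$. In the range of (R2) this equals $N/z+O(h)$. In the same range, the circle of radius $s$ about $z$ meets $D(0,\sqrt N+L)$ in length at most $\pi s+\pi\min(s,h)$. So the second mean is at most
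\[
\int_0^{8\sqrt N}\frac{s+\min(s,h)}{s^2+L}\,\dd s+o(1)\le\ln(\sqrt N\,h)+C.
\]
For (R3), bound the mean from below by the integral over $D(z,\sqrt N/4)$.
\end{proof}

We call a spectrum satisfying (R1)--(R3) \emph{regular}. Summing (R1) over dyadic annuli gives
\begin{equation}\label{eq:dyadic}
\sum_{k:\,|z-\mu_k|\ge s}|z-\mu_k|^{-m}\le Cs^{2-m}\qquad(s\ge r,\ m=3,4).
\end{equation}

\section{The Secular Function}

By unitary invariance, the joint law of the spectra for all $\sigma$ does not depend on $u$. We may thus take $u=e_1$, or take $u$ uniform on the sphere and independent of $X_N$. Set
\[
F(z)=\prod_j\frac{z-\nu_j}{z-\mu_j},\qquad U=\ln|F|.
\]
If $\varphi$ is smooth and bounded and $\Delta\varphi$ has compact support, then
\begin{equation}\label{eq:green}
\sum_j\varphi(\nu_j)-\sum_j\varphi(\mu_j)=\frac1{2\pi}\int U\Delta\varphi.
\end{equation}

\subsection{An A Priori Bound}

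\begin{lemma}[Size of the potential]\label{lem:U}
Uniformly in $\sigma\in[0,1]$, we have $\E\int_{|z|\le3}e^{|U(\sqrt Nz)|/2}\le C$. Consequently, with probability at least $1-C/N$, the average of $|U|$ is at most $4L$ on every disk of radius at least $1$ contained in $D(0,3\sqrt N)$.
\end{lemma}

\begin{proof}
Take $u=e_1$, fix $z$, and condition on rows $2,\dots,N$. The Schur complement formula gives
\[
F(\sqrt Nz)=\frac{z-\sigma-\tau Z}{z-\tau Z},
\]
where $Z\sim\mathcal{CN}(0,1)$ and $\tau>0$ is determined by those rows. Uniformly in $m\in\C$, both $|m-\tau Z|/(|m|+\tau)$ and its reciprocal have bounded mean. Also, $(|z-\sigma|+\tau)/(|z|+\tau)$ lies between $1$ and $|1-\sigma/z|$. By Cauchy--Schwarz,
\[
\E e^{|U(\sqrt Nz)|/2}\le C\bigl(|1-\sigma/z|^{1/2}+|1-\sigma/z|^{-1/2}\bigr).
\]
Integrating gives the first claim. The second follows from the inequalities of Markov and Jensen.
\end{proof}

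\subsection{Schur Coordinates}

Order the $\mu_j$ by any rule that depends only on the spectrum. The Schur form of $\sqrt NX_N$ is then $\operatorname{diag}(\mu_j)+T$. Here $T$ is strictly upper triangular, and its entries are independent $\mathcal{CN}(0,1)$ variables, independent of the spectrum \citep[Chapter~6]{hkpv}. In this basis a uniform $u$ equals $g/\|g\|$, with $g\sim\mathcal{CN}(0,I_N)$ independent of everything else. In this subsection all expectations are conditional on the spectrum.

Put $a_k(z)=(z-\mu_k)^{-1}$ and $\psi(z)=(z-\operatorname{diag}(\mu_j)-T)^{-1}g$. Back substitution gives
\[
\psi_j=a_jH_j,\qquad H_j(z)=g_j+\sum_{k>j}T_{jk}\psi_k(z).
\]
For $0\le j\le N$, define $\Gamma_j=\sum_{k>j}\bar g_k\psi_k$ and
\[
K_j(z,w)=1+\sum_{k>j}\psi_k(z)\overline{\psi_k(w)},\qquad
\Pi_j(z,w)=\prod_{k>j}\bigl(1+a_k(z)\overline{a_k(w)}\bigr).
\]
The determinant formula for a rank-one perturbation reads
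\begin{equation}\label{eq:secular}
F=1-\theta\,\Gamma_0,\qquad
\theta=\frac{\sigma\sqrt N}{\|g\|^2}=\frac{\sigma}{\sqrt N}\bigl(1+O_P(N^{-1/2})\bigr).
\end{equation}
On the right side, only $\theta$ depends on $\sigma$.

Let $\mathcal F_j$ be generated by the $g_k$ and the rows of $T$ with index $k>j$. Given $\mathcal F_j$, the function $H_j$ is centered complex Gaussian with covariance $K_j$. Projecting on its value at $\mu_j$, we obtain
\begin{equation}\label{eq:split}
H_j(z)=g_j+\xi_j\,\frac{K_j(z,\mu_j)-1}{\sqrt{K_j(\mu_j,\mu_j)-1}}+H_j^\perp(z),
\qquad H_j^\perp(\mu_j)=0.
\end{equation}
Here $g_j$ and $\xi_j$ are independent $\mathcal{CN}(0,1)$ variables, and the pair is independent of $(\mathcal F_j,H_j^\perp)$. Moreover $\E[|H_j^\perp(z)|^2\mid\mathcal F_j]\le K_j(z,z)$.

The product formula in the next lemma is the recursion of \citet{bd}; see also \citet[Lemma~11]{dft}.

\begin{lemma}[Conditional moments]\label{lem:mom}
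For $z\notin\{\mu_k:k>j\}$, the variable $K_j(z,z)$ has the law of $\prod_{k>j}(1+|a_k(z)|^2\eta_k)$, where the $\eta_k$ are independent standard exponentials. In particular its mean is $\Pi_j(z,z)$. For each integer $m\ge1$,
\[
\E\Bigl|\Gamma_j(z)-\sum_{k>j}a_k(z)\Bigr|^{2m}\le(2m)^{2m}\,\E K_j(z,z)^m.
\]
\end{lemma}

\begin{proof}
The ratio $\eta_k=|H_k(z)|^2/K_k(z,z)$ is exponential and independent of $\mathcal F_k$. Also $K_{k-1}(z,z)=K_k(z,z)(1+|a_k(z)|^2\eta_k)$. This proves the first claim.

Let $\mathcal R$ be the resolvent of the block with indices greater than $j$, and let $g'$ be the corresponding part of $g$. The quantity to be bounded is the centered quadratic form $g'^*\mathcal Rg'-\tr\mathcal R$. Given $T$, its $L^2$ norm is $\|\mathcal R\|_{\mathrm{HS}}$. By Gaussian hypercontractivity its $L^{2m}$ norm is at most $2m\|\mathcal R\|_{\mathrm{HS}}$. Since $\|\mathcal R\|_{\mathrm{HS}}^2\le\E[K_j(z,z)\mid T]$, Jensen's inequality completes the proof.
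\end{proof}

\begin{lemma}[Near an isolated eigenvalue]\label{lem:iso}
Fix $b\in(0,1)$. Suppose that the spectrum is regular and that $|\mu_j-\mu_k|\ge s\ge r$ for all $k\ne j$. Put $p_j=\Pi_j(\mu_j,\mu_j)$. Then
\[
\ln p_j=\sum_{k>j}|\mu_j-\mu_k|^{-2}+O(s^{-2}).
\]
For $z,w\in D(\mu_j,bs)$, with constants depending only on $b$,
\[
|\Pi_j(z,w)|\asymp p_j,\qquad
\E\Bigl|\frac{K_j(z,w)}{\Pi_j(z,w)}-1\Bigr|^2\le Cs^{-2}.
\]
\end{lemma}

\begin{proof}
The formula for $\ln p_j$ follows from \eqref{eq:dyadic}. Replacing $(z,w)$ by $(\mu_j,\mu_j)$ changes the logarithm of the $k$th factor of $\Pi_j$ by at most $Cs|\mu_j-\mu_k|^{-3}$. By \eqref{eq:dyadic}, it follows that $|\Pi_i(z,w)|\asymp\Pi_i(\mu_j,\mu_j)$ for every $i\ge j$.

As $k$ decreases from $N$ to $j$, the ratio $K_k(z,w)/\Pi_k(z,w)$ is a martingale started at $1$. Its increments are
\[
\frac{a_k(z)\overline{a_k(w)}}{\Pi_{k-1}(z,w)}\Bigl(H_k(z)\overline{H_k(w)}-K_k(z,w)\Bigr).
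\]
The bracket has conditional variance $K_k(z,z)K_k(w,w)$. Lemma~\ref{lem:mom} and \eqref{eq:dyadic} give $\E K_k(z,z)^2\le C\,\Pi_k(z,z)^2$. So the $k$th increment has variance at most $C|\mu_j-\mu_k|^{-4}$. Summing over $k$ proves the lemma.
\end{proof}

If $f$ is holomorphic on a disk and $q\ge1$, the supremum of $|f|^q$ on a smaller concentric disk is at most a constant times its average on the larger one. The constant depends only on the ratio of the radii. We refer to this as \emph{subharmonicity}, and use it to pass from pointwise moments to suprema.

\section{Sticking at the Edge}

\subsection{The Boundary Layer}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Condition on a regular spectrum, and put
\[
\mathcal B=\bigcup_jD(\mu_j,L^{-2}),\qquad
\Omega=\{(1-2d)\sqrt N\le|z|\le5\sqrt N\}\setminus\mathcal B.
\]

\step{1}{Pointwise bounds}
Let $z$ be within $L^{-2}/2$ of $\Omega$. Then $|a_k(z)|\le2L^2$ for all $k$. By (R1), (R2) and \eqref{eq:dyadic},
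\[
\sum_ka_k(z)=\frac Nz+O(d\sqrt N+L^3),\qquad
\sum_{k:\,|z-\mu_k|>r}|a_k(z)|^2\le\ln(Nd)+C\ln L.
\]
Fix $m$ and consider the product formula for $\E K_0(z,z)^m$. At most $Cr^2$ eigenvalues lie within $r$ of $z$. Together they contribute at most $\exp(C_mr^2\ln L)=N^{o(1)}$. Every other factor is at most $\exp(m|a_k|^2+C_m|a_k|^4)$. Hence $\E K_0(z,z)^m\le(N^{1+o(1)}d)^m$.

\step{2}{Uniform bound}
Lemma~\ref{lem:mom} and the mean value inequality on disks of radius $L^{-2}/2$ give
\[
\E\sup_\Omega\Bigl|\Gamma_0-\sum_ka_k\Bigr|^{2m}\le C_mL^4N\,(N^{1+o(1)}d)^m.
\]
Taking $m$ large, we find that w.h.p.\ $|\Gamma_0(z)-N/z|\le N^{1/2+\varepsilon/2}\sqrt d$ on $\Omega$. By \eqref{eq:secular}, w.h.p.
\begin{equation}\label{eq:nozero}
|F(z)-1|\le\sigma\bigl(1+2N^{\varepsilon/2}\sqrt d\bigr)<1
\qquad\text{for all }z\in\Omega,\ \sigma\in[0,\sigma_*].
\end{equation}

\step{3}{Trapping}
W.h.p.\ $\|X_N\|\le3$, so $|\nu_j|\le4\sqrt N$ for all $\sigma\le1$. By \eqref{eq:nozero}, no path $\nu_j([0,\sigma_*])$ meets $\Omega$. By (R1), each component of $\mathcal B$ has diameter at most $Cr^2L^{-2}\le1/L$. A path that meets $\{|z|\ge(1-d)\sqrt N\}$ does so inside a component whose boundary lies in $\Omega$. By continuity, the whole path stays in that component.
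\end{proof}

\subsection{The Rightmost Eigenvalue}

\begin{proof}[Proof of Theorem~\ref{thm:right}]
Let $\mu_1$ be the rightmost eigenvalue, and write $t=t_N$.

\step{1}{The spectrum seen from $\mu_1$}
We claim that w.h.p.\ $|\mu_1-\mu_k|\ge t/2$ for all $k>1$, and that
\begin{equation}\label{eq:sum}
\sum_{k>1}|\mu_1-\mu_k|^{-2}=\ln\frac{\sqrt N}{2t}+o_P(1).
\end{equation}
Let $\mathcal W$ be the window $|x|,|y|\le B$ in the coordinates of (F4). For large $B$ it contains $\mu_1$ with probability close to one. Its expected number of points is bounded in $N$. Indeed, its void probability is at most $\exp(-\int_{\mathcal W}\rho_N)$ and has a positive limit.

Fix $z\in\mathcal W$, so that $|z|-\sqrt N=t+O(1/t)$. By \eqref{eq:rho}, the disk $D(z,t/2)$ is empty w.h.p. Let $f(w)=|z-w|^{-2}\mathbf 1_{|z-w|\ge t/2}$. The sum $\sum_kf(\mu_k)$ has variance at most $\int f^2\rho_N\le4/t^2$. By \eqref{eq:rho}, its mean is
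\[
\frac1\pi\int_{|w|\le\sqrt N}\frac1{|z-w|^2}+O(1/t)
=\ln\frac{|z|^2}{|z|^2-N}+O(1/t)=\ln\frac{\sqrt N}{2t}+o(1).
\]
Deleting one point changes the sum by at most $4/t^2$. By (F3), both conclusions therefore hold for the reduced Palm process at $z$, uniformly in $z\in\mathcal W$. Integrating against $\rho_N$ over $\mathcal W$ and then letting $B\to\infty$ proves the claim.

Lemma~\ref{lem:iso} with $s=t/2$ now gives
\[
p_1=(1+o_P(1))\frac{\sqrt N}{2t},\qquad K_1(\mu_1,\mu_1)=(1+o_P(1))\,p_1.
\]

\step{2}{No other eigenvalue overtakes}
Apply Theorem~\ref{thm:layer} with $d=N^{-1/2}$, so that $\sigma_*=1-N^{-1/4+\varepsilon}$. By (F4), the two largest values of $\Real\mu_j$ differ by an amount of order $L^{-1/2}$, which exceeds $2/L$ w.h.p. Thus w.h.p., for all $\sigma\le\sigma_*$, the point $\nu_1$ is rightmost and $|\nu_1-\mu_1|\le1/L$.

\step{3}{Solving the secular equation}
Since $\Gamma_0=\Gamma_1+\bar g_1a_1H_1$, we have
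\begin{equation}\label{eq:root}
(\nu_1-\mu_1)\bigl(1-\theta\,\Gamma_1(\nu_1)\bigr)=\theta\,\bar g_1H_1(\nu_1).
\end{equation}
By Lemmas~\ref{lem:mom} and~\ref{lem:iso} and subharmonicity, both $H_1$ and $\Gamma_1-\sum_{k>1}a_k$ are $O_P(\sqrt{p_1})$ uniformly on $D(\mu_1,1)$. On this disk, $\sum_{k>1}a_k(z)=N/z+O(L)$ by (R2) and \eqref{eq:dyadic}. Also $z=\sqrt N+O_P(N^{1/4})$ by (F4). Hence, uniformly in $\sigma\le\sigma_*$,
\[
1-\theta\,\Gamma_1(\nu_1)=1-\sigma+O_P(N^{-1/4})=(1-\sigma)(1+o_P(1)).
\]
Cauchy's estimate and \eqref{eq:split} give, with the same uniformity,
\[
H_1(\nu_1)=H_1(\mu_1)+O_P(\sqrt{p_1}/L)=\sqrt{p_1}\,(\xi_1+o_P(1)).
\]
Substituting into \eqref{eq:root},
\[
\nu_1-\mu_1=\frac{\sigma}{1-\sigma}\,(2t\sqrt N)^{-1/2}\bigl(\bar g_1\xi_1+o_P(1)\bigr).
\]
Since $8t\sim\sqrt{8L}$, this says that $\Lambda_N(\sigma)=2\Real(\bar g_1\xi_1)+o_P(1)$ uniformly on $(0,\sigma_*]$. The pair $(g_1,\xi_1)$ is independent of the spectrum of $X_N$, and
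\[
\E e^{2ix\Real(\bar g_1\xi_1)}=\E e^{-x^2|g_1|^2}=(1+x^2)^{-1}.
\]
This is the characteristic function of $\Lambda$, which proves (a) and (b).

\step{4}{Optimality of the range}
Let $\varphi\ge0$ be a fixed smooth bump, rescaled to $D(\sqrt N-3L,L)$. By Lemma~\ref{lem:conc} and (F3), w.h.p.\ $\sum_j\varphi(\mu_j)\ge cL^2$. By \eqref{eq:green} and Lemma~\ref{lem:U}, the sum $\sum_j\varphi(\nu_j)$ differs from it by $O(L)$ w.h.p. So this disk contains some $\nu_j$. Together with (R1), this gives
\[
M_N(\sigma_N)-M_N(0)\ge-5L/\sqrt N.
\]
Under the hypothesis of (c) it follows that $\Lambda_N(\sigma_N)\ge-CL^{-3/4}$ w.h.p. This rules out the limit $\Lambda$.
\end{proof}

\section{Lower Bound in the Bulk}

Fix $\sigma\in(0,1)$ and $1<\beta<\alpha<\sqrt2$. In this section constants may depend on these three numbers.

\subsection{Isolated Eigenvalues}

The size of the largest bulk gap was determined by \citet{lo}. We need many gaps of nearly that size.

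\begin{lemma}[Many isolated eigenvalues]\label{lem:many}
Let $n=N^{o(1)}$. W.h.p.\ there are $n$ eigenvalues in $D(0,\sqrt N/2)$ at mutual distance at least $N^{1/4}$, each at distance at least $\alpha r$ from all other $\mu_k$.
\end{lemma}

\begin{proof}
By (F3) we may work with $\Gin$. Let $I_z$ indicate that $\Gin$ has exactly one point in $D_z=D(z,\alpha r+1)$ and that this point lies in $D(z,1)$. By (F2),
\[
\E I_z\ge\Prob(\gamma_1<1)\prod_{k\ge2}\Prob\bigl(\gamma_k>(\alpha r+1)^2\bigr)\ge N^{-\alpha^4/4-o(1)}.
\]

We next show that $|\operatorname{Cov}(I_z,I_{z'})|\le e^{-cL^2}$ when $|z-z'|\ge L$. The variable $I_z$ is the coefficient of $x$ in $\prod_{w\in\Gin}(1+\phi_{z,x}(w))$, where $\phi_{z,x}=x\mathbf 1_{D(z,1)}-\mathbf 1_{D_z}$. So $\E I_zI_{z'}$ is a Cauchy integral over $|x|=|x'|=1$ of a Fredholm determinant on $L^2(D_z)\oplus L^2(D_{z'})$. The operator in this determinant has trace norm $O(r^2)$. Deleting its off-diagonal blocks turns the integral into $\E I_z\,\E I_{z'}$.

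Let $\mathcal H$ be the half-plane of points closer to $z'$ than to $z$. Writing $P=P\mathbf 1_{\mathcal H}P+P\mathbf 1_{\mathcal H^c}P$, we get
\[
\|\mathbf 1_{D_z}P\mathbf 1_{D_{z'}}\|_1
\le\|\mathbf 1_{D_z}P\mathbf 1_{\mathcal H}\|_{\mathrm{HS}}\|P\mathbf 1_{D_{z'}}\|_{\mathrm{HS}}
+\|\mathbf 1_{D_z}P\|_{\mathrm{HS}}\|\mathbf 1_{\mathcal H^c}P\mathbf 1_{D_{z'}}\|_{\mathrm{HS}}
\le e^{-cL^2}.
\]
The covariance bound now follows from the standard inequality
\[
|\det(I+M)-\det(I+M')|\le\|M-M'\|_1\,e^{1+\|M\|_1+\|M'\|_1}.
\]

Choose $\delta\in(0,1/4)$ with $1-2\delta>\alpha^4/4$. Place $n$ squares of side $N^{1/2-\delta}$ in $D(0,\sqrt N/3)$, separated by at least their side length. Each contains $N^{1-2\delta-o(1)}$ points $z$ at mutual distance at least $L$. By Chebyshev's inequality, the probability that all $I_z$ vanish in a given square is at most $N^{-c}$. A union bound over the squares finishes the proof.
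\end{proof}

\subsection{Expelling an Eigenvalue from Its Hole}

\begin{proposition}[Lower bound]\label{prop:lower}
W.h.p.\ there is $j$ such that $D(\mu_j,\beta r)$ contains none of the $\nu_k$.
\end{proposition}

\begin{proof}
Put $q=\exp(-2r^{7/2})$ and $n=\lceil r/q\rceil=N^{o(1)}$. Condition on a regular spectrum that satisfies Lemma~\ref{lem:many}. Put the $n$ isolated eigenvalues first in the Schur order, and write $D_j=D(\mu_j,\beta r)$ for $j\le n$.

In (R3) at $z=\mu_j$, the indices $k\le j$ contribute at most $1/L+nN^{-1/2}$. Lemma~\ref{lem:iso} therefore gives $p_j\ge cN/L$, that is,
\begin{equation}\label{eq:pj}
\sqrt N\le Cr^2\sqrt{p_j}.
\end{equation}

\step{1}{The earlier rows are negligible}
The function
\[
Y_j(z)=(z-\mu_j)\sum_{i<j}\bar g_i\psi_i(z)
\]
is holomorphic on $D(\mu_j,\alpha r)$. Let $|z-\mu_j|\le(\alpha+\beta)r/2$ and $i<j$. Then $|a_i(z)|\le2N^{-1/4}$, and Lemma~\ref{lem:iso} gives $|z-\mu_j|^2\,\Pi_i(z,z)\le Cr^2p_j$. By Cauchy--Schwarz, $\E|Y_j(z)|\le CnrN^{-1/4}\sqrt{p_j}$. By subharmonicity and a union bound, w.h.p.
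\[
\sup_{D_j}|Y_j|\le\sqrt{p_j}\qquad\text{for all }j\le n.
\]
Also, w.h.p.\ $\max_j|g_j|\le L$ and $1/\theta\le2\sqrt N/\sigma$.

\step{2}{Selecting an index}
Call $j\le n$ \emph{good} if, for all $z\in D_j$,
\[
\Bigl|\frac{K_j(z,\mu_j)}{\Pi_j(z,\mu_j)}-1\Bigr|\le\frac12,\qquad
|H_j^\perp(z)|\le r\sqrt{p_j},\qquad
\Bigl|\Gamma_j(z)-\sum_{k>j}a_k(z)\Bigr|\le r\sqrt{p_j}.
\]
By Lemmas~\ref{lem:mom} and~\ref{lem:iso} and subharmonicity, $j$ fails to be good with probability at most $Cr^{-2}$.

Call $j$ \emph{large} if $|g_j|\ge r^{7/4}$ and $|\xi_j|\ge r^{7/4}$. By the independence stated after \eqref{eq:split}, these $n$ events are independent and each has probability $q$. Moreover, for each $j$, being large is independent of being good. So a large index exists with probability at least $1-e^{-r}$. The probability that some index is large but not good is at most $Cnqr^{-2}\le C/r$. Hence w.h.p.\ some $j$ is both large and good.

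\step{3}{No zero in the hole}
Fix such a $j$. By \eqref{eq:secular},
\begin{equation}\label{eq:expel}
\frac{(z-\mu_j)F(z)}{\theta}=-\bar g_jH_j(z)+(z-\mu_j)\Bigl(\frac1\theta-\Gamma_j(z)\Bigr)-Y_j(z).
\end{equation}
On $D_j$ we have $|K_j(z,\mu_j)|\asymp p_j$. Thus \eqref{eq:split} gives
\[
|H_j(z)|\ge cr^{7/4}\sqrt{p_j}-L-r\sqrt{p_j}.
\]
The first term on the right of \eqref{eq:expel} therefore has modulus at least $c'r^{7/2}\sqrt{p_j}$.

By (R1), $\sum_{k>j}|a_k(z)|\le C\sqrt N$ on $D_j$. By \eqref{eq:pj}, the other two terms of \eqref{eq:expel} then have total modulus at most $Cr^3\sqrt{p_j}$. Hence
\[
(z-\mu_j)F(z)=\frac{\prod_k(z-\nu_k)}{\prod_{k\ne j}(z-\mu_k)}
\]
has no zero in $D_j$.
\end{proof}

\section{Upper Bounds in the Bulk}

\subsection{Transfer to the Spiked Ensemble}

The next lemma is a non-Hermitian counterpart of the contiguity of subcritical spiked models \citep{omh}. The density formula in its proof is the rank-one case of \citet[Proposition~1.3]{lz}.

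\begin{lemma}[Transfer]\label{lem:transfer}
Fix $\sigma\in(0,1)$. Any property that holds w.h.p.\ for the spectrum of $X_N$ also holds w.h.p.\ for the spectrum of $A_N(\sigma)$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the density of the spiked spectral law with respect to the unspiked one. For each event $E$ and each $m>0$,
\[
\Prob_\sigma(E)\le\Prob_\sigma(\mathcal L>m)+m\,\Prob_0(E).
\]
So it suffices to show that $\mathcal L$ is tight under $\Prob_\sigma$.

\step{1}{A deterministic bound}
The ratio of the matrix densities is $\exp(2N\sigma\Real u^*Xu-N\sigma^2)$. Take $u$ uniform and average over $T$. This produces the factor $\exp(N\sigma^2\sum_{i<j}|u_i|^2|u_j|^2)$, which is at most $e^{N\sigma^2/2}$. Let $x_i$ be the real parts of the unscaled eigenvalues. Then
\[
\mathcal L\le e^{-N\sigma^2/2}Z(N),\qquad
Z(t)=\E_u\exp\Bigl(2t\sigma\sum_i|u_i|^2x_i\Bigr).
\]
Put $s=1+\sigma^2$ and suppose that $2\sigma\max_ix_i<s$. Since $\ln Z$ is convex, $Z(t)\ge Z(N)e^{b(t-N)}$ with $b=Z'(N)/Z(N)<s$. The vector $(|u_i|^2)$ is uniform on the simplex, so
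\[
\prod_i\frac1{s-2\sigma x_i}=\int_0^\infty\frac{t^{N-1}e^{-st}}{(N-1)!}Z(t)\,\dd t
\ge\frac{Z(N)e^{-Nb}}{(s-b)^N}\ge Z(N)e^{-N\sigma^2}.
\]
The last step uses $\ln(s-b)\le s-b-1$. With $f(z)=\ln(s-2\sigma\Real z)$, we obtain
\begin{equation}\label{eq:LR}
\ln\mathcal L\le N\sigma^2/2-\sum_if(\lambda_i).
\end{equation}

\step{2}{Tightness}
By (R1) and Theorem~\ref{thm:layer}, both spectra lie in $|z|\le1+o(1)$ w.h.p. Since $s>2\sigma$, the bound \eqref{eq:LR} applies. We may also modify $f$ away from the closed unit disk so that it is smooth and supported in $D(0,3)$.

The average of $f$ over the unit disk is $\sigma^2/2$. To see this, integrate
\[
\ln(1+\sigma^2-2\sigma\cos\phi)=-2\sum_{k\ge1}\frac{\sigma^k\cos k\phi}{k}
\]
against $\frac2\pi\sin^2\phi\,\dd\phi$ on $[0,\pi]$.

Let $f_0(x)$ be the average of $f$ on $|z|^2=x$, which is smooth on $[0,\infty)$. By (F2) and Taylor's formula,
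\[
\E\sum_if(\lambda_i(0))=\sum_{k\le N}\E f_0(\gamma_k/N)=N\sigma^2/2+O(1).
\]
The variance of a smooth compactly supported linear statistic of $X_N$ is bounded \citep{rv}. Finally, $\sum_if(\lambda_i(\sigma))-\sum_if(\lambda_i(0))=O_P(1)$ by \eqref{eq:green} and Lemma~\ref{lem:U}. Hence the right side of \eqref{eq:LR} is tight under $\Prob_\sigma$.
\end{proof}

In the two remaining proofs we use Theorem~\ref{thm:layer} and \eqref{eq:nozero} with $d=N^{-1/4}$ and $\varepsilon=1/16$. For these values $\sigma_*\to1$.

\subsection{The Hausdorff Distance}

\begin{proof}[Proof of Theorem~\ref{thm:whole}(a)]
The lower bound is Proposition~\ref{prop:lower}, with $\beta$ arbitrarily close to $\sqrt2$.

Let $\alpha>\sqrt2$. By (F2), a disk of radius $\alpha r-1$ misses $\Gin$ with probability $N^{-\alpha^4/4+o(1)}=o(1/N)$. Take a union bound over integer centers and use (F3). It follows that w.h.p.\ every point of $D(0,\sqrt N-2L)$ is within $\alpha r$ of some $\mu_j$. By Lemma~\ref{lem:transfer}, the same holds for the $\nu_j$. By Theorem~\ref{thm:layer}, each point of either spectrum outside this disk is within $1/L$ of the other spectrum. Thus $\sqrt N\,d_H(\sigma)\le\alpha r$ w.h.p.
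\end{proof}

\subsection{The Matching Distance}

We turn a bound on the electric field of the two spectra into a matching, in the spirit of \citet{sts}. The argument of $F$ supplies an integer flow, and sticking makes this flow vanish near the edge.

\begin{proof}[Proof of Theorem~\ref{thm:whole}(b)]
All constants in this proof are absolute.

\step{1}{The smoothed field}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Put
\[
\kappa_s(w)=\frac{\chi(|w|/s)}{w},\qquad
W_s(z)=\sum_j\kappa_s(z-\nu_j)-\sum_j\kappa_s(z-\mu_j).
\]
The function $r(\kappa_r-\kappa_L)$ is odd and is supported in $|w|\le2L$. Its gradient is at most $Cr/(r+|w|)^2$. By Lemma~\ref{lem:conc}, (F3) and a net of mesh $N^{-2}$, w.h.p.
\[
\Bigl|\sum_j(\kappa_r-\kappa_L)(z-\mu_j)\Bigr|\le Cr\qquad\text{for all }|z|\le\sqrt N-3L.
\]
By Lemma~\ref{lem:transfer}, this bound and (R1) also hold w.h.p.\ for the $\nu_j$.

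Next, $\Delta\kappa_L$ is supported in $|w|\le2L$ and is $O(L^{-3})$. So $|W_L|\le C$ on $D(0,\sqrt N)$ w.h.p., by \eqref{eq:green} and Lemma~\ref{lem:U}. Altogether, $|W_r|\le Cr$ on $D(0,\sqrt N-3L)$.

\step{2}{Increments of the argument}
Let $e\subset D(0,\sqrt N-3L)$ be an oriented segment of length $|e|\ge r$ that avoids both spectra. The increment of $\arg F$ along $e$ is
\[
\Delta_e\arg F=\Imag\int_e\sum_j\Bigl(\frac1{z-\nu_j}-\frac1{z-\mu_j}\Bigr)\dd z.
\]
For fixed $w$, the form $\Imag(\dd z/(z-w))$ has constant sign along $e$ and total mass at most $\pi$. Replacing $1/(z-w)$ by $\kappa_r(z-w)$ therefore changes its integral by at most $\pi$. There is no change unless $w$ is within $2r$ of $e$. By (R1), at most $Cr|e|$ points of the two spectra are that close. Step~1 now gives
\begin{equation}\label{eq:arg}
|\Delta_e\arg F|\le Cr|e|.
\end{equation}

\step{3}{A grid avoiding $\mathcal B$}
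Let $R=Br$, where $B$ is a large constant. Take the squares of the grid $R\mathbb Z^2$ that lie in $D(0,\sqrt N-4L)$. Move their vertices one at a time, each by less than $1$, subject to two conditions. The new vertex must be at distance at least $L^{-1/2}$ from all $\mu_j$. The vertex, and the segments joining it to neighbors already placed, must avoid $\mathcal B$ and all $\nu_j$.

Such a choice is possible. At most $CR^2$ disks of $\mathcal B$ are relevant, and each subtends an angle $O(L^{-3/2})$ at a vertex already placed. The excluded positions thus have area at most $CR^2(L^{-1}+RL^{-3/2})=o(1)$.

Let $V$ be the union of the resulting quadrilateral cells. Its boundary lies in $\Omega$, so $\Real F>0$ there by \eqref{eq:nozero}, and no eigenvalue path crosses it. Outside $V$ we match $\mu_j$ with $\nu_j$, at distance at most $1/L$.

\step{4}{An integer flow}
For an edge $e$ from $e_-$ to $e_+$, define
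\[
\Phi(e)=\frac1{2\pi}\bigl(\Delta_e\arg F-\Arg F(e_+)+\Arg F(e_-)\bigr)\in\mathbb Z,
\]
where $\Arg$ is the principal value. The function $\Phi$ changes sign with the orientation. It vanishes on $\partial V$, because $\Real F>0$ there. By \eqref{eq:arg}, $|\Phi|\le CBr^2$. By the argument principle, the counterclockwise sum of $\Phi$ around a cell equals the number of $\nu_j$ in it minus the number of $\mu_j$ in it.

Apply Lemma~\ref{lem:conc} to a bump of radius $R/4$ at the center of each original square. W.h.p.\ every cell contains at least $(cB^2-C)r^2$ of the $\mu_j$. Choose $B$ so that this exceeds $4\max|\Phi|$.

Whenever a counterclockwise edge $e$ of a cell has $\Phi(e)>0$, reassign to that cell $\Phi(e)$ of the $\mu_j$ lying in the cell across $e$. Every cell has enough points for this, with no point reassigned twice. Afterwards each cell holds equally many $\mu_j$ and $\nu_j$, and we match them arbitrarily. Matched points lie in equal or adjacent cells. Hence $\sqrt N\,d_\infty(\sigma)\le3Br$ w.h.p.
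\end{proof}

\section{Discussion}

\subsection{Summary of Results}

For fixed $\sigma\in(0,1)$, the displacements compare as follows with the typical spacing $N^{-1/2}$.
\begin{enumerate}
\item \textbf{Rightmost eigenvalue} (Theorem~\ref{thm:right}): it moves by order $(N\ln N)^{-1/4}$ spacings, in proportion to $\sigma/(1-\sigma)$.
\item \textbf{Boundary layer} (Theorem~\ref{thm:layer}): every eigenvalue there moves by $o(1)$ spacings.
\item \textbf{Whole spectrum} (Theorem~\ref{thm:whole}): the best matching moves some eigenvalue by order $(\ln N)^{1/4}$ spacings, with constants independent of $\sigma$.
\end{enumerate}

\subsection{Comparison with Prior Work}

The estimate $O(N^{-1})$ in \citet{wu} comes from applying delocalization to both eigenvectors in the residue of the resolvent. These vectors are biorthogonal, and cannot both have unit norm. The residue therefore carries an extra factor, the eigenvalue condition number. In our proof it appears as $\sqrt{p_1}\asymp(N/\ln N)^{1/4}$. The conclusion of that argument survives, since Theorem~\ref{thm:right} gives
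\[
S_N(\sigma)-S_N(0)=\frac{\sigma}{1-\sigma}\Bigl(\frac{\ln N}{2N}\Bigr)^{1/4}\bigl(\Lambda_N+o_P(1)\bigr).
\]

Condition numbers describe the response to an infinitesimal perturbation. They were studied in the bulk by \citet{bd} and for outliers by \citet{dft}. Our results concern a spike of order one. The eigenvalue paths of a rank-one anti-Hermitian perturbation of a Wigner matrix were studied by \citet{de}.

\subsection{Comparison with the Hermitian Case}

A positive rank-one perturbation moves each eigenvalue of a Hermitian matrix to the right, and never past the next unperturbed eigenvalue. Neither feature has a Ginibre analogue. By Theorem~\ref{thm:right}, the direction of motion at the rightmost point is asymptotically a fair coin. By Theorem~\ref{thm:whole}, some eigenvalue travels an unbounded number of typical spacings.

\subsection{Scope}

Our proofs use the Gaussian Schur form and do not cover other entry distributions. For the matching distance we obtain the order and the lower constant $\sqrt2$, but not the exact constant.

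\end{document}
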